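# Recognizing coherence and equality of extended polyhedral risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extended polyhedral risk measure is specified by matrices and vectors that do not refer to a probability space. We ask which of its properties can be decided from these data. We assume rational data, affine right-hand sides, complete recourse, and dual feasibility, and we require properties to hold on every filtered probability space. Monotonicity and translation invariance can then be tested in polynomial time. In contrast, deciding coherence is coNEXP-complete, even for convex risk measures with a bounded number of variables and constraints per stage. So is deciding whether two coherent measures are equal. Unconditionally, neither problem belongs to NP or to coNP. For the original polyhedral risk measures, coherence is in coNP. For a fixed horizon, coherence and equality of extended polyhedral functionals are coNP-complete. The largest difference between two such functionals, over revenues bounded by one, can be approximated in polynomial space, and doing so is PSPACE-hard.

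**Key words.** extended polyhedral risk measure, coherent risk measure, multistage stochastic programming, scenario tree, computational complexity

**AMS subject classifications.** 90C15, 91B30, 68Q17

## 1. Introduction

Let $z=(z_2,\dots,z_T)$ be revenues adapted to a filtration $(\mathcal F_t)_{t=1}^T$ with $\mathcal F_1$ trivial, and let their risk be measured by

$$
\rho(z)=\left\{\begin{array}{l}
\inf\ \mathbb E\big[\sum_{t=1}^T c_t^\top y_t\big]\\[2pt]
y_t\ \ \mathcal F_t\text{-measurable},\quad A_ty_t\le a_t,\quad t=1,\dots,T,\\[2pt]
\sum_{\tau=0}^{t-1}B_{t,\tau}y_{t-\tau}=z_tb_t+\tilde b_t,\quad t=2,\dots,T.
\end{array}\right.\tag{1}
$$

These are the *extended polyhedral risk measures* with affine right-hand side of Guigues and Römisch [GR12]. They turn risk-averse multistage linear programs into risk-neutral ones, at the price of auxiliary state variables in the dynamic programming (DP) equations. Whoever writes down data for (1) faces two questions. Do the data define a convex, or a coherent, risk measure? Does a second set of data, perhaps a smaller one, define the same functional?

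For the first question, Eichhorn and Römisch [ER05] gave criteria for *polyhedral* risk measures. This is the case where, for $t\ge2$, there is a single equation, $b_t=1$, $\tilde b_t=0$, and $a_t=0$. The criteria were extended in [GR12, Corollaries 2.6 and 2.7], but they quantify over all dual processes. The finite-dimensional conditions of [GR12, Proposition 2.13] are sufficient conditions for one period. To our knowledge, the complexity of the two questions has not been studied.

The closest results are deterministic. Blair and Jeroslow [BJ86] studied the equality of value functions of linear programs. Freund and Orlin [FO85] and Kellner [Kel15] proved coNP-completeness of containment problems for polytopes and their projections. In stochastic programming, complexity results such as those of Dyer and Stougie [DS06] concern solving a program whose distribution is given. Here no distribution is given, and it is not clear at the outset that the questions are decidable.

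We show that the axioms of coherence behave very differently. A failure of monotonicity or translation invariance is always visible with two scenarios, and this yields an exact test by linear programming. A failure of positive homogeneity can require exponentially many scenarios, and excluding it is coNEXP-complete. This difficulty comes from the extension made in [GR12]: for the class of [ER05], one scenario decides homogeneity. We also show that it is coNEXP-hard to decide whether the auxiliary state can be removed from the DP equations at a given stage.

The main step is Theorem 4.5. Although (1) has neither integer variables nor a prescribed distribution, the data can force a counterexample to homogeneity to simulate both fair coin tosses and binary decisions. The other devices are classical. We use inf-convolution of risk measures (Barrieu and El Karoui [BE05]), games against nature (Papadimitriou [Pap85]), and a bilinear formulation of containment as in [Kel15]. The auxiliary Lemma 4.7 combines tilings with the bisection argument of Savitch [Sav70] and the coding of long computations in real numbers of Fischer and Rabin [FR74].

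Section 2 gives the polynomial test. Section 3 contains the upper bounds for the remaining questions, and section 4 the matching lower bounds.

The following notation is used.

- $x^+=\max(x,0)$, $|\cdot|$ is the maximum norm, and $x_{s:t}=(x_s,\dots,x_t)$.
- A *tree* is a finite filtered probability space whose points, the *scenarios*, have positive probability and are the atoms of $\mathcal F_T$. Its *nodes* at stage $t$ are the atoms of $\mathcal F_t$.
- On other spaces, all random variables belong to $L_p$ for a fixed $p\in[1,\infty)$.
- Data are rational and written in binary. NEXP is nondeterministic time $2^{\mathrm{poly}}$, and hardness refers to polynomial-time many-one reductions.

## 2. Recognizing convex risk measures

### 2.1. General setting

A *dual process* is an adapted process $\lambda_t=(\mu_t,v_t)$, with $v_1$ absent, such that

$$
\mu_t\ge0,\qquad c_t+A_t^\top\mu_t+\sum_{\tau=\max(2,t)}^TB_{\tau,\tau-t}^\top\,\mathbb E[v_\tau|\mathcal F_t]=0,\qquad t=1,\dots,T.\tag{2}
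$$

Let $K$ be the polyhedron of deterministic dual processes.

**Definition 2.1.** *The data of* (1) *are* admissible *if they satisfy*

- (A1) *complete recourse: $\{y:A_1y\le a_1\}\neq\emptyset$, and for $t\ge2$ the set $\{B_{t,0}y:A_ty\le a_t\}$ is the whole space;*
- (A2) *dual feasibility: $K\ne\emptyset$.*

These are the hypotheses of [GR12, Theorem 2.5], with the sign of $\mu_t$ made explicit. They are assumed throughout. They can be checked by linear programming: (A1) says that the sets $\{A_ty\le a_t\}$ are nonempty and that $\{B_{t,0}y:A_ty\le0\}$ contains the unit vectors and their opposites. On a tree, linear programming duality gives

$$
\rho(z)=\max_{\lambda\text{ satisfying (2)}}\ -\mathbb E\Big[\sum_{t=1}^Ta_t^\top\mu_t+\sum_{t=2}^Tv_t^\top(z_tb_t+\tilde b_t)\Big].\tag{3}
$$

The functional $\rho$ is finite and convex. It is a *convex risk measure* if it is monotone ($z\le z'$ implies $\rho(z)\ge\rho(z')$) and translation invariant ($\rho(z_2+r,\dots,z_T+r)=\rho(z)-r$). It is *coherent* if it is also positively homogeneous. Unless a space is specified, these properties are meant on every filtered probability space. The same convention applies to *comparison*, $\rho\le\rho'$, and *equality*, $\rho=\rho'$, for two sets of data with the same horizon.

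**Lemma 2.2.** *If one of these properties or relations fails on some space, it fails on a tree.*

*Proof.* The sets $\{y:A_ty\le a_t,\ B_{t,0}y=r\}$ are nonempty by (A1). By Hoffman's bound [Hof52], they are Lipschitz in $r$ for the Hausdorff distance. Let $y$ be feasible for $z$, and let $\tilde y$ and $z'$ be adapted. Project $\tilde y_1,\dots,\tilde y_T$ in turn onto the set allowed by $z'$ and the previous projections. We obtain $y'$, feasible for $z'$, with
$$|y'-y|\le C\,(|\tilde y-y|+|z'-z|)$$
pointwise, where $C$ depends only on the data.

Taking $\tilde y=y$ shows that $\rho$ is Lipschitz in $L_1$. A violation is a strict inequality involving finitely many values of $\rho$ and $\rho'$, so there is one whose arguments take finitely many values. For such an argument, taking $z'=z$ shows that the infimum in (1) can be restricted to finitely valued $y$.

The arguments and such nearly optimal solutions generate a finite filtration. On it, each value is at least the original value and at most the cost of the chosen solution. The violation therefore persists. ∎

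From now on we work on trees.

### 2.2. A test by linear programming

Let $I$ be the set of pairs $(s,i)$ such that $\mu_s(i)=0$ throughout $K$. Averaging points of $K$ gives $\bar\lambda=(\bar\mu,\bar v)\in K$, of polynomial size, with $\bar\mu_s(i)>0$ for all $(s,i)\notin I$. For $t\ge2$, let $F_t$ be the polyhedron of deterministic $\lambda_{t:T}$ that satisfy (2) at stages $t,\dots,T$ and have $\mu_s(i)=0$ for $(s,i)\in I$, $s\ge t$.

**Theorem 2.3.** *For admissible data, the following hold.*

(i) *$\rho$ is translation invariant if and only if $\sum_{t=2}^Tb_t^\top v_t=1$ on $K$.*

(ii) *$\rho$ is monotone if and only if $b_t^\top v_t\ge0$ on $F_t$ for $t=2,\dots,T$.*

*Both conditions can be tested in polynomial time. If $\rho$ is not a convex risk measure, it fails to be one on a tree with at most two scenarios.*

*Proof.* On a given tree, $\rho$ is translation invariant if and only if $\mathbb E[\sum_tb_t^\top v_t]=1$ for all dual processes. It is monotone if and only if $b_t^\top v_t\ge0$ at all nodes for all dual processes (compare [GR12, Corollary 2.7]). Sufficiency follows from (3). For necessity, evaluate the affine minorant given by a dual process at large constants of either sign, or at large multiples of the indicator of a node.

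The expectation of a dual process belongs to $K$, and $K$ is the set of dual processes on the one-scenario tree. This proves (i). It also shows that every dual process has $\mu_s(i)=0$ at all nodes when $(s,i)\in I$. Hence $\mathbb E[\lambda_{t:T}|\mathcal F_t]$ takes values in $F_t$, and the condition in (ii) is sufficient.

Conversely, let $\lambda\in F_t$ with $b_t^\top v_t<0$. For small $\varepsilon>0$,
$$\lambda'=\frac{\bar\lambda_{t:T}-\varepsilon\lambda}{1-\varepsilon}\in F_t.$$
Take two scenarios, with probabilities $\varepsilon$ and $1-\varepsilon$, that separate at stage $t$. The process equal to $\bar\lambda$ before $t$, and to $\lambda$ and $\lambda'$, respectively, from $t$ on, satisfies (2). Thus $\rho$ is not monotone on this tree.

Finding $I$ takes one linear program per inequality of (1). The two conditions then take $T+1$ more. ∎

*Remark* 2.4. One scenario would not suffice, as $\rho(z)=-\mathbb E[z]+2\min_w\mathbb E|z-w|$ shows. If all $a_t$ and $\tilde b_t$ are null, as in [GR12, Corollary 2.6], then $\rho$ is positively homogeneous and Theorem 2.3 decides coherence. We will see that one nonzero entry removes this possibility.

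## 3. Upper bounds for coherence, comparison, and equality

### 3.1. Exact problems

Let $\rho^\infty$ be obtained by setting all $a_t$ and $\tilde b_t$ to zero. Its data are admissible. A finite linear programming value is continuous in the right-hand side, so $\rho^\infty(z)=\lim_{\gamma\to\infty}\rho(\gamma z)/\gamma$. Therefore

$$\rho\text{ is positively homogeneous}\iff\rho=\rho^\infty,\tag{4}$$

and it suffices to study comparison.

Let $\mathcal B_t$ be the block matrix $(B_{\tau,\tau-s})$ with rows $\tau>t$ and columns $s\le t$, and let $d_t$ be its rank. The decisions $y_{1:t}$ affect later stages only through $\mathcal B_ty_{1:t}$. Thus $d_t$ auxiliary state variables have to be passed from stage $t$ to stage $t+1$ when these data are used in DP equations.

**Theorem 3.1.** *If $\rho\le\rho'$ fails, it fails on a tree in which every node at stage $t$ has at most $d_t+1$ children, where $d_t$ is computed from the data of $\rho$.*

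*Proof.* Suppose $\rho(z)>\rho'(z)$ on a tree. Take $\lambda$ optimal in (3) for $\rho$ and $y'$ optimal in (1) for $\rho'$, and put

$$\Gamma=-\sum_ta_t^\top\mu_t-\sum_tv_t^\top(z_tb_t+\tilde b_t)-\sum_t{c'_t}^{\top}y'_t.\tag{5}$$

Then $\mathbb E[\Gamma]=\rho(z)-\rho'(z)$.

At a node of stage $t$, consider the probability vectors on its children that leave the conditional expectation of $\mathcal B_t^\top v_{t+1:T}$ unchanged. They form a polytope defined by nonnegativity and at most $d_t+1$ independent equations. Choose a vertex maximizing the conditional expectation of $\Gamma$, and delete the children of probability zero. At most $d_t+1$ children remain.

At this node and its ancestors, $v_{t+1:T}$ enters (2) only through $\mathcal B_t^\top v_{t+1:T}$. At the other remaining nodes nothing changes. So (2) still holds, $y'$ is still feasible, and $\mathbb E[\Gamma]$ has not decreased. After all nodes have been treated, weak duality gives $\rho(z)-\rho'(z)\ge\mathbb E[\Gamma]>0$. ∎

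**Corollary 3.2.** *Coherence, comparison, and equality are in* coNEXP*. For fixed $T$ they are in* coNP*.*

*Proof.* By Theorem 2.3 and (4), we need only certify that a comparison fails. Guess the shape of the tree in Theorem 3.1. Its size is at most exponential, and polynomial for fixed $T$.

Let $U$ collect the node probabilities and the products of these probabilities with $\lambda$. Let $V=(z,y')$. After (2) is multiplied by the node probabilities, $U$ and $V$ range over separate rational polyhedra $\mathcal U$ and $\mathcal V$. Moreover, $\mathbb E[\Gamma]=g(U,V)$ is linear in $U$ and affine in $V$.

Any pair with $g(U,V)>0$ is a certificate. Indeed, if some probabilities vanish, we can move $U$ slightly toward the point given by positive probabilities and an element of $K$.

It remains to bound the size of a certificate. A rational polyhedron is generated by points and rays of polynomial size [Sch86, Theorem 10.2]. One such generator $U_0$ of $\mathcal U$ satisfies $g(U_0,V)>0$. The affine function $g(U_0,\cdot)$ is then positive at a point $V_0\in\mathcal V$ of polynomial size. In turn, $g(\cdot,V_0)$ is positive at a point of $\mathcal U$ of polynomial size. Here sizes are polynomial in those of the data and the tree. ∎

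**Proposition 3.3.** *For admissible polyhedral data in the sense of* [ER05]*, positive homogeneity on the one-scenario tree implies positive homogeneity. For such data, coherence is in* coNP*, even when $T$ is part of the input.*

*Proof.* Let $K_v$ be the projection of $K$ onto $v$. For $v\in K_v$, let $\varphi(v)$ be the minimum of $a_1^\top\mu_1$ subject to the first-stage conditions of (2). Since $\mu_1$ occurs nowhere else, (3) becomes
$$\rho(z)=\max\Big\{-\mathbb E\Big[\sum_tv_tz_t\Big]-\varphi(\mathbb E[v])\Big\},$$
where the maximum is over dual processes and $\mathbb E[v]\in K_v$. On the one-scenario tree, the polyhedral function $\varphi$, extended by $+\infty$, is the conjugate of $z\mapsto\rho(-z)$. Homogeneity there forces $\varphi=0$ on $K_v$, and then $\rho$ is homogeneous on every tree. The certificate of Corollary 3.2 is thus needed for one scenario only. ∎

### 3.2. Approximate comparison

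Define
$$\operatorname{gap}(\rho,\rho')=\sup\{\rho(z)-\rho'(z):\ z\text{ adapted on some tree},\ |z|\le1\}.$$
In this subsection we delete the inequalities indexed by $I$. This preserves admissibility. It does not change $\rho$, because their multipliers vanish in every dual process. The letter $C$ denotes numbers of the form $2^{\mathrm{poly}(\text{size of the data})}$, which may change from line to line.

**Lemma 3.4.** *After this deletion, on every tree and for every $z$ with $|z|\le1$, problems* (1) *and* (3) *have optimal solutions bounded by $C$.*

*Proof.* Let $r_t=a_t-A_ty_t\ge0$. Since $\bar\lambda\in K$, every feasible $y$ satisfies, on each scenario,
$$\sum_tc_t^\top y_t=\sum_t\bar\mu_t^\top r_t-\sum_t\bar\mu_t^\top a_t-\sum_t\bar v_t^\top(z_tb_t+\tilde b_t).$$
So (1) minimizes $\mathbb E[\sum_t\bar\mu_t^\top r_t]$, and all entries of $\bar\mu$ are at least $1/C$.

Take an optimal $y$ and treat the nodes by increasing stage. At a node of stage $t$, let $m=1+|y_{1:t-1}|$. By (A1) and Cramer's rule, there is a feasible continuation on its subtree bounded by $Cm$. By optimality, some scenario through the node therefore has $|r_{t:T}|\le Cm$.

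On that scenario, $y_{t:T}$ solves the linear system formed by $A_sy_s=a_s-r_s$ and the equations of (1), for $s\ge t$. Its right-hand side is bounded by $Cm$. Hence $y_{t:T}$ is within $Cm$ of an element of the kernel of this system. Subtract that element throughout the subtree. Feasibility and all slacks are unchanged, and now $|y_t|\le Cm$ at the node. After $T$ stages the bound is still of the form $C$.

For the dual, write (2) as $w+A_t^\top\mu_t+B_{t,0}^\top v_t=0$, where $w$ involves only $c_t$ and $v_{t+1:T}$. By (A1), there are vectors $y$ with $|y|\le C$ and $A_ty\le0$ for which $B_{t,0}y$ is any prescribed unit vector or its opposite. Multiplying the equation by them gives $|v_t|\le C|w|$. Backward induction bounds $v$. With $v$ fixed, each $\mu_t$ can be taken to be a basic optimal solution at its node, and is then bounded by $C$. ∎

**Theorem 3.5.** *Given two sets of admissible data and a rational $\varepsilon>0$, a number within $\varepsilon$ of $\operatorname{gap}(\rho,\rho')$ can be computed in polynomial space.*

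*Proof.* Consider trees with the branching of Theorem 3.1. Label each node with its conditional probability, values of $z_t$, $y'_t$, and $\lambda_t$, and a vector $m$ meant to be $\mathbb E[(v,\Gamma)|\mathcal F_t]$. We require $|z_t|\le1$, $\mu_t\ge0$, and a bound $C$ on all entries. Call the labeling *$\delta$-valid* if the following hold up to $\delta$:

- at an inner node, $m$ is the mean of $m$ over the children;
- at a leaf, $m=(v,\Gamma)$, computed along the scenario by (5);
- (2) holds with the conditional expectations read from $m$;
- $y'$ satisfies the constraints of $\rho'$.

Its *score* is the last entry of $m$ at the root.

By Lemma 3.4 and the proof of Theorem 3.1, there are $0$-valid labelings whose scores approach the gap. Round such a labeling to a grid of mesh $\delta/C$, keeping the sums of conditional probabilities equal to one and dropping children of probability zero. The result is $\delta$-valid, and the score changes by at most $\delta$.

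Conversely, in a $\delta$-valid labeling, $m$ is within $T\delta$ of the true conditional expectation. Thus $\lambda$ and $y'$ are feasible up to $C\delta$. In the weak duality inequalities, multiply these residuals by the bounded optimal solutions of Lemma 3.4, primal for $\rho$ and dual for $\rho'$. This gives $\rho(z)-\rho'(z)\ge\text{score}-C\delta$.

For $\delta=\min(\varepsilon,1)/C$, the best score on the grid is therefore within $\varepsilon$ of the gap. Each condition involves only a path from the root and the children of its last node. A depth-first search finds the best score in polynomial space. ∎

## 4. Lower bounds

*Remark* 4.1. Consider the minimization of $\mathbb E[\ell_0+\sum_j\ell_j^+]$, where the $\ell_j$ are affine in $z$ and in adapted variables, and only first-stage variables are subject to (linear) constraints. This problem has the form (1) with (A1). At the first stage $t\ge2$ at which $\ell_j$ is known, write it as a difference of two new nonnegative variables and charge the first one. Any variable or revenue that is needed later, or in $\ell_0$, is copied from stage to stage into new free variables. Condition (A2) holds if the value is finite for $z=0$ on the one-scenario tree.

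### 4.1. Fixed horizon

**Theorem 4.2.** *For each fixed $T\ge2$, coherence, comparison, and equality are* coNP*-complete.*

*Proof.* We may take $T=2$, since idle stages can be added. Given a graph with vertices $1,\dots,n$, edge set $E$, and an integer $k$, put
$$\psi(\zeta)=\Big(\sum_{ij\in E}|\zeta_i-\zeta_j|-k\Big)^+,\qquad\zeta\in[0,1]^n.$$
By convexity, $\psi\equiv0$ if and only if no cut has more than $k$ edges. Deciding this is coNP-complete [GJ79].

Let $g_j=(2j-1)/(4n)$ for $j=1,\dots,4n$. Let $p(\zeta)$ be the distribution on these points whose $i$th block of four weights is
$$\tfrac1{4n}\big(\zeta_i,\ 3(1-\zeta_i),\ 3\zeta_i,\ 1-\zeta_i\big).$$
It has mean $1$, and its second moment $m_2$ does not depend on $\zeta$. Define
$$\rho(z)=\inf_{u\in\mathbb R^{4n}}\Big\{\max_{\zeta\in[0,1]^n}\big(p(\zeta)^\top u-\psi(\zeta)\big)+\mathbb E\big[\max_j(-g_jz-u_j)\big]\Big\}.$$
The first maximum is a linear program of polynomial size, which we replace by its dual in the first stage. The second is the least $r$ with $r+u_j-q_j=-g_jz$ and $q\ge0$. This gives data satisfying (A1). By the minimax theorem,
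$$\rho(z)=\max\{-\mathbb E[z\,g^\top\pi]-\psi(\zeta):\ \pi\text{ a random probability vector},\ \mathbb E[\pi]=p(\zeta)\}.$$
So $\rho$ is a finite convex risk measure, and it is coherent if $\psi\equiv0$.

Suppose $\psi(\zeta^0)>0$, and let $-z$ have distribution $p(\zeta^0)$. For feasible $(\pi,\zeta)$,
$$-\mathbb E[z\,g^\top\pi]=m_2-\tfrac12\mathbb E\Big[\sum_j\pi_j(g_j+z)^2\Big]\le m_2.$$
Equality holds exactly when $\pi$ is the unit mass at $-z$, which forces $\zeta=\zeta^0$. Hence $\rho(z)<m_2=\rho^\infty(z)$.

Thus $\psi\equiv0$ is equivalent to each of the following: $\rho$ is coherent, $\rho^\infty\le\rho$, and $\rho^\infty=\rho$. Corollary 3.2 completes the proof. ∎

### 4.2. Embedding coin tosses and binary decisions

**Definition 4.3.** *A* coin program *with $n$ rounds is a function $f=\ell_0+\sum_j\ell_j^+$, where the $\ell_j$ are rational affine functions of vectors $u_0,\dots,u_n$ and of $\xi,\eta\in\mathbb R^n$. The coins $\xi_k$ are independent fair signs. A* policy *chooses $u_k$ and a sign $\eta_k$ as functions of $\xi_{1:k}$, with $u_0$ deterministic. The infimum of $\mathbb E[f]$ over policies is denoted by $\operatorname{val}(f)$. The program is* regular *if $\operatorname{val}(f)\ge-1$ and $f$ is $\frac12$-Lipschitz in each coordinate of $(\xi,\eta)$.*

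Let $T=3n+1$, and assign stages $3k-1$, $3k$, and $3k+1$ to round $k$. Our reference measure is
$$\rho_0(z)=\frac1{2n}\sum_{k=1}^n\mathbb E\Big[CVaR^{1/2}(z_{3k-1}|\mathcal F_{3k-2})-\min(z_{3k},z_{3k+1})\Big].$$
The $k$th expectation is the infimum, over $\mathcal F_{3k-2}$-measurable $w_k$, of
$$\mathbb E\big[w_k+2(-z_{3k-1}-w_k)^+-z_{3k}+(z_{3k}-z_{3k+1})^+\big].\tag{6}$$
The measure $\rho_0$ is coherent. It is the maximum of the linear functionals
$$L_{\sigma,\theta}(z)=-\frac1{2n}\sum_{k=1}^n\mathbb E\Big[(1+\sigma_k)z_{3k-1}+\frac{1+\theta_k}2z_{3k}+\frac{1-\theta_k}2z_{3k+1}\Big].$$
Here $\sigma_k,\theta_k\in[-1,1]$ are measurable for $\mathcal F_{3k-1}$ and $\mathcal F_{3k+1}$, respectively, and $\mathbb E[\sigma_k|\mathcal F_{3k-2}]=0$.

Let $f$ be regular. Let $\hat f(s,\cdot)$ be obtained from $f$ by multiplying the constant term of every $\ell_j$, including $\ell_0$, by $s$. Introduce first-stage variables $s\ge0$ and $u_0$, and free $\mathcal F_{3k-1}$-measurable variables $u_k,\beta_k,\alpha_k$. Put
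$$(x_{3k-1},x_{3k},x_{3k+1})=(-\beta_k,-\alpha_k,\alpha_k),$$
$$G=\hat f(s,u,\beta,\alpha)+\sum_{k=1}^n\big[\beta_k+2s+2(|\beta_k|-s)^++2(|\alpha_k|-s)^+\big].$$
Define
$$\rho_f(z)=\inf\Big\{\rho_0(z-x)+\frac{\mathbb E[G]}{2n}:\ 0\le s\le1\Big\},\tag{7}$$
where the infimum is over all these variables. Define $\bar\rho_f$ in the same way without the constraint $s\le1$. Setting all variables to zero shows that $\bar\rho_f\le\rho_f\le\rho_0$.

**Lemma 4.4.** *Let $(\sigma,\theta)$ satisfy $L_{\sigma,\theta}(z)=\rho_0(z)$, and let $D=\sum_kD_k$ with*
$$D_k=2s-\sigma_k\beta_k-\theta_k\alpha_k+2(|\beta_k|-s)^++2(|\alpha_k|-s)^+\ge0.$$
*For every choice of the variables with $s\ge0$,*
$$\rho_0(z-x)+\frac{\mathbb E[G]}{2n}\ \ge\ \rho_0(z)+\frac{1}{2n}\Big(s\operatorname{val}(f)+\tfrac12\mathbb E[D]\Big).\tag{8}$$

*Proof.* We have $\rho_0(z-x)\ge\rho_0(z)-L_{\sigma,\theta}(x)$ and
$$\mathbb E[G]-2nL_{\sigma,\theta}(x)=\mathbb E[\hat f(s,u,\beta,\alpha)]+\mathbb E[D].$$
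It suffices to prove that $\mathbb E[\hat f(s,u,\beta,\alpha)]\ge s\operatorname{val}(f)-\frac12\mathbb E[D]$.

Enlarge the space by signs $\xi_1,\dots,\xi_n$ with conditional distribution $\prod_k(1+\xi_k\sigma_k)/2$ given the scenario. Let $\mathcal G_k$ be generated by $\mathcal F_{3k+1}$ and $\xi_{1:k}$. Since $\sigma_{1:k-1}$ is $\mathcal F_{3k-2}$-measurable and $\mathbb E[\sigma_k|\mathcal F_{3k-2}]=0$, the sign $\xi_k$ is fair given $\mathcal G_{k-1}$. Put $\eta_k=\operatorname{sign}\alpha_k$, with $\operatorname{sign}0=1$.

For $e=\pm1$ and real $r$,
$$|r-se|=s-er+2(er-s)^+\le s-er+2(|r|-s)^+.$$
Since $\mathbb E[\xi_k\beta_k]=\mathbb E[\sigma_k\beta_k]$ and $\theta_k\alpha_k\le\eta_k\alpha_k$, it follows that
$$\mathbb E[D]\ge\mathbb E\Big[\sum_k\big(|\beta_k-s\xi_k|+|\alpha_k-s\eta_k|\big)\Big].\tag{9}$$
By the Lipschitz property, it remains to show that
$$\mathbb E[\hat f(s,u,s\xi,s\eta)]\ge s\operatorname{val}(f).$$
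By continuity we may assume $s>0$. The left side is then $s\,\mathbb E[f(u/s,\xi,\eta)]$.

Let $J_k$ be the optimal expected cost of the coin program given the history up to round $k$, evaluated along $(u/s,\xi,\eta)$. It is finite because $\operatorname{val}(f)$ is finite. Since $\xi_k$ is fair given $\mathcal G_{k-1}$, the DP recursion gives $\mathbb E[J_k|\mathcal G_{k-1}]\ge J_{k-1}$, whatever other information the decisions use. Hence $\mathbb E[f(u/s,\xi,\eta)]=\mathbb E[J_n]\ge J_0\ge\operatorname{val}(f)$. ∎

**Theorem 4.5.** *Let $f$ be regular. Admissible data for $\rho_f$ and $\bar\rho_f$ can be computed in polynomial time. The functional $\rho_f$ is a convex risk measure, and its vectors $a_t,\tilde b_t$ have one nonzero entry in total. The functional $\bar\rho_f$ is coherent, and these vectors are null. Moreover:*

(i) *If $\operatorname{val}(f)\ge0$, then $\rho_f=\bar\rho_f=\rho_0$.*

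(ii) *If some policy has expected cost $c<0$, then $\rho_f$ is not coherent, and on some tree there is $z$ with $|z|\le1$ and*
$$\bar\rho_f(z)\le\rho_f(z)\le\rho_0(z)+\frac c{2n}.$$

(iii) *If $z$ vanishes at the three stages of some round, then $\bar\rho_f(z)=\rho_0(z)$.*

*Proof.* Item (i) follows from (8). In (iii), we can take $\sigma_k=\theta_k=0$ in the round concerned. Then $D\ge2s$, and (8) together with $\operatorname{val}(f)\ge-1$ gives the claim. In particular, $\bar\rho_f(0)=\rho_f(0)=0$.

For $s\ge0$ we have $(|r|-s)^+=(r-s)^++(-r-s)^+$. So (6), (7), and Remark 4.1 give admissible data. The only constant term occurs in $s\le1$. Monotonicity and translation invariance are inherited from $\rho_0$.

For (ii), use the binary tree that reveals $\xi_k$ at stage $3k-1$. Take $s=1$, $\beta=\xi$, and let $u$ and $\alpha=\eta$ follow the policy. Then $\mathbb E[G]=c+2n$. For $z=x$ we obtain $\rho_f(z)\le1+c/(2n)$, whereas $\rho_0(z)\ge L_{\xi,\eta}(z)=1$. Finally, (8) gives $\rho_0-\frac1{2n}\le\rho_f\le\rho_0$. Hence $\rho_f^\infty=\rho_0\ne\rho_f$, and $\rho_f$ is not positively homogeneous. ∎

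*Example* 4.6 (exponentially many scenarios are needed). Take $f\equiv-\frac14$. By Theorem 4.5, $\rho_f$ is not coherent. On a tree with at most $2^{n-1}$ scenarios, however, the vector $\operatorname{sign}\beta$ takes at most $2^{n-1}$ values, while the vector $\xi$ in the proof of Lemma 4.4 is uniform on $2^n$ values. They differ with probability at least $\frac12$. So (9) gives $\mathbb E[D]\ge s/2$, and (8) gives $\rho_f=\rho_0$. This convex risk measure is thus coherent on every tree with at most $2^{(T-4)/3}$ scenarios, but not on all trees.

### 4.3. Encoding a tiling

A *tile* is a unit square whose four sides have colors in $\{0,\dots,q-1\}$, where $q\ge2$. In a tiling, adjacent sides must have the same color, and tiles are not rotated. There is a fixed finite set of tiles for which the following problem is NEXP-complete.

> Given $m$ in unary and a word $w$ of at most $m$ colors, can the square of side $M=2^m$ be tiled so that its bottom side reads $w0\cdots0$ and its other three sides have color $0$?

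This is the standard simulation of a one-tape nondeterministic machine by tiles; see van Emde Boas [vEB97]. Successive horizontal lines carry successive configurations, $0$ is the blank, and the machine erases its tape and removes its head upon accepting.

Call a family of coin programs *local* if three quantities are bounded by a constant: the dimension of each $u_k$, the length of the interval of rounds involved in each $\ell_j$ with $j\ge1$, and the number of such $\ell_j$ involving each round.

**Lemma 4.7.** *From $(m,w)$ one can compute in polynomial time a regular coin program $f$ such that $\operatorname{val}(f)<0$ if and only if a tiling exists. These programs form a local family.*

*Proof.* **Bisection.** This procedure starts from a pair $(Y,\bar Y)$ of vectors in $\mathbb R^d$ and takes $m$ rounds. Before each coin $\xi_k$, the policy chooses a vector $Z$. After the coin, it chooses a new pair, subject to the componentwise inequalities
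$$|(Y,\bar Y)_{\rm new}-(Y,Z)|\le\frac{1+\xi_k}2,\qquad|(Y,\bar Y)_{\rm new}-(Z,\bar Y)|\le\frac{1-\xi_k}2.$$
The coins are the binary digits of an index $i\in\{0,\dots,M-1\}$. The initial pair and the $M-1$ vectors $Z$ in the coin tree, in their natural order, form a sequence $X_0,\dots,X_M$.

By induction, the $\ell_1$-distance from the final pair to $(X_i,X_{i+1})$ is at most the total violation of the inequalities along the path. Conversely, any sequence in $[0,1]^d$ with the given endpoints can be played without violation, ending at $(X_i,X_{i+1})$.

**The program.** Code a word $\omega$ of length $M$ by $\langle\omega\rangle=\sum_{i=0}^{M-1}\omega_iq^{-i-1}$. Distinct words have codes at distance at least $q^{-M}$. Let $J$ be the number of tiles and $n=2m+J$.

Rounds $1,\dots,m$ are a bisection with $d=1$ and initial pair $(\langle w0\cdots0\rangle,0)$. Denote its final pair by $(P,P')$. In round $m$, the policy also chooses a number $\delta$.

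The next $m$ rounds are a bisection with $d=4$ and initial vectors $(P,P',0,\delta)$ and $(0,0,0,1)$. Denote its final vectors by $(p,p',h,e)$ and $(\bar p,\bar p',\bar h,\bar e)$.

In the last $J$ rounds the coins are ignored, and $\chi_j=(1+\eta_{2m+j})/2$ indicates the choice of tile $j$. We impose $\sum_j\chi_j=1$ and

$$
\begin{aligned}
qp-\bar p&=\textstyle\sum_j\chi_j\,\mathrm{bottom}_j,&\qquad qp'-\bar p'&=\textstyle\sum_j\chi_j\,\mathrm{top}_j,\\
qh&=\textstyle\sum_j\chi_j\,\mathrm{left}_j,&q\bar h&=\textstyle\sum_j\chi_j\,\mathrm{right}_j,\qquad\quad qe=\bar e.
\end{aligned}\tag{10}
$$

Let $\mathrm{viol}$ be the sum of the violations of all these equations and inequalities, and put
$$f=\frac{\mathrm{viol}-2^{-n-3}\delta}{32q}.$$
These programs are local. The slope of $\mathrm{viol}$ is at most $16$ in each $\xi_k$ and at most $2q$ in each $\eta_k$, so the Lipschitz condition holds.

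**If a tiling exists.** In the first bisection, play the codes of the $M+1$ horizontal lines. The coins select a row, with bottom word $\omega$ and top word $\omega'$. In the second bisection, play $X_i=(p_i,p'_i,h_i,e_i)$, where
$$p_i=\sum_{l=i}^{M-1}\omega_lq^{i-l-1},\qquad p'_i=\sum_{l=i}^{M-1}\omega'_lq^{i-l-1},\qquad e_i=q^{i-M},$$
and $qh_i$ is the color of the $i$th vertical edge of the row. Then choose the tile at the selected position. We get $\mathrm{viol}=0$ and $\delta=q^{-M}$, so $\operatorname{val}(f)<0$.

**An arbitrary policy.** Let $V$ be the maximum of $\mathrm{viol}$ over all coin sequences, so that $\mathbb E[\mathrm{viol}]\ge2^{-n}V$. Fix the last $J$ coins. The first bisection defines numbers $U_0,\dots,U_M$, with $U_0=\langle w0\cdots0\rangle$ and $U_M=0$. For each row $r$, the second defines a sequence $X_0,\dots,X_M$.

With $(X_i,X_{i+1})$ in place of the final pair, each equation of (10) holds up to $qV$. Sum the last equation over $i$ with weights $q^{-i-1}$. Since $q/(q-1)\le2$, we obtain in every row
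$$\delta\le q^{-M}+2V.\tag{11}$$
Hence $\mathbb E[\mathrm{viol}-2^{-n-3}\delta]\ge-q^{-M}$, and $f$ is regular.

Suppose that $V<q^{-M}/6$. Then exactly one tile is chosen at each position $(r,i)$. The same weighted summation, applied to the first two equations of (10), shows that the codes of the bottom and top words of row $r$ are within $2V$ of $P$ and $P'$. They are therefore within $3V$ of $U_r$ and $U_{r+1}$. Since $6V<q^{-M}$, adjacent rows match, and the bottom and top sides of the square are correct.

The colors that meet at the $i$th vertical edge of a row are within $qV<\frac12$ of $qh_i$, and $h_0=h_M=0$. So they match too, and the left and right sides are correct. The chosen tiles form a tiling.

If no tiling exists, every policy thus has $V\ge q^{-M}/6$. Then (11) gives $\delta\le8V$, and $\mathbb E[f]\ge0$. ∎

### 4.4. Horizon as part of the input

**Theorem 4.8.** *For admissible data, coherence, comparison, and equality are* coNEXP*-complete. In particular, none of these problems belongs to* NP *or to* coNP*.*

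*Hardness persists when $B_{t,\tau}=0$ for $\tau\ge2$, the number of variables and constraints per stage is bounded by an absolute constant, and in addition*

(i) *for coherence, $\rho$ is a convex risk measure whose vectors $a_t,\tilde b_t$ have a single nonzero entry in total;*

(ii) *for comparison and equality, both measures are coherent with null $a_t,\tilde b_t$, and one of them is $\rho_0$.*

*Proof.* Membership is Corollary 3.2. Let $f$ be given by Lemma 4.7. By Theorem 4.5, the absence of a tiling is equivalent to each of the following: $\rho_f$ is coherent, $\rho_0\le\bar\rho_f$, and $\rho_0=\bar\rho_f$.

By locality, the construction of Remark 4.1 copies only $s$ and boundedly many other numbers from each stage to the next. It also creates boundedly many variables and constraints per stage. This gives the stated restrictions.

If a coNEXP-complete problem were in coNP, then NEXP would equal NP. If it were in NP, then $\mathrm{coNEXP}\subseteq\mathrm{NP}\subseteq\mathrm{EXP}$. Taking complements would give $\mathrm{NEXP}\subseteq\mathrm{EXP}\subseteq\mathrm{coNEXP}\subseteq\mathrm{NP}$. Both cases contradict the nondeterministic time hierarchy theorem, by which $\mathrm{NP}\ne\mathrm{NEXP}$ [SFM78]. ∎

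The cost of decomposition methods grows with the dimension of the state. One would therefore like to replace given data by equivalent data with the smallest possible $d_t$.

**Corollary 4.9.** *Given admissible data for a coherent risk measure and a stage $t$, it is* coNEXP*-hard to decide whether the same measure has admissible data with $d_t=0$.*

*Proof.* Take $\bar\rho_f$, with $f$ from Lemma 4.7, and $t=5$. Note that $n\ge3$. If there is no tiling, then $\bar\rho_f=\rho_0$, and the data given by (6) have $d_5=0$.

Conversely, suppose $\bar\rho_f$ has data with $d_5=0$. Then (1) splits into two independent programs. Write $z=z'+z''$, where $z'$ keeps $z_2,\dots,z_5$ and vanishes afterward. Since $\bar\rho_f(0)=0$, we get $\bar\rho_f(z)=\bar\rho_f(z')+\bar\rho_f(z'')$. Now $z'$ vanishes in round 3 and $z''$ in round 1. By Theorem 4.5(iii), $\bar\rho_f(z)=\rho_0(z')+\rho_0(z'')=\rho_0(z)$, so there is no tiling. ∎

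In the tiling instances, the difference between $\rho_f$ and $\rho_0$ is doubly exponentially small. The next result shows that inverse polynomial differences are also hard to detect. It matches Theorem 3.5.

**Theorem 4.10.** *Given admissible data for a coherent $\rho$ with horizon $3n+1$ and an integer $N$ in unary, it is* PSPACE*-hard to distinguish $\rho=\rho_0$ from $\operatorname{gap}(\rho_0,\rho)\ge1/N$.*

*Proof.* Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $\frac12$ (Shamir [Sha92]). After padding, an input thus yields in polynomial time a circuit in alternating coins $\xi_k$ and binary decisions $\eta_k$ with the following properties. If the input is in the language, some policy satisfies the circuit surely. Otherwise, every policy satisfies it with probability at most $\frac12$.

Add final rounds in which the policy announces the gate values. We obtain a formula in conjunctive normal form with the same two properties. Let it have $N_0$ clauses, none repeating a variable. Give the literals the values $(1\pm\xi_k)/2$ or $(1\pm\eta_k)/2$, and put
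$$f=\frac1{N_0}\Big(\sum_{\text{clauses}}\big(1-\text{sum of the literals}\big)^+-\frac12\Big).$$
This coin program is regular. In the first case some policy has cost $-1/(2N_0)$. In the second case $\operatorname{val}(f)\ge0$. Apply Theorem 4.5 with $\rho=\bar\rho_f$ and $N=4nN_0$. ∎

Table 1 collects the results.

**Table 1.** *Recognition problems for admissible data. The horizon is part of the input unless stated otherwise.*

| Question | Complexity | Scenarios in a smallest counterexample |
|---|---|---|
| Convex risk measure | polynomial time | at most 2 |
| Coherence, polyhedral data of [ER05] | in coNP | at most 2 |
| Coherence, comparison, equality, fixed $T$ | coNP-complete | at most polynomially many |
| Coherence, comparison, equality | coNEXP-complete | exponentially many in the worst case |
| Approximation of the gap | polynomial space, PSPACE-hard | not applicable |

## 5. Conclusion

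Under complete recourse and dual feasibility, linear programming decides whether the data of (1) define a convex risk measure. Positive homogeneity and equality of two representations are decidable but provably intractable. Any sufficient condition for them that rests on certificates checkable in polynomial time must miss some instances.

For modeling, this favors building homogeneity into the data. By (4), every coherent measure of the class can be written with null $a_t$ and $\tilde b_t$, and in that form Theorem 2.3 decides coherence exactly. Data without complete recourse, and nonaffine right-hand sides, have not been treated here.
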